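# Performative Stability under Spillovers: The Threshold Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farina and Perdomo showed that a random iterate of a no-regret algorithm is performatively stable, however the population responds to a model. Their guarantee requires each person to respond to the model drawn for them, and not to the mixture it was drawn from. We determine exactly how far this requirement can be relaxed. Suppose a person responds to their own model with probability $\alpha$, and otherwise to the model of a random peer. The no-regret reduction can fail for every $\alpha<1$. Nevertheless, if $\alpha\ge 1/2$, approximately stable mixtures exist for every convex Lipschitz loss and every distribution map, even in infinite dimensions. They can be found with a number of deployments that depends only on the accuracy. If $\alpha<1/2$, constant accuracy requires $2^{\Omega(d)}$ deployments in dimension $d$ and can be unattainable in infinite dimensions. This lower bound holds for every nondegenerate generalized linear loss, so least squares, logistic regression and the hinge loss all have the same threshold.

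## 1 Introduction

People react to more than the predictions made about them. Loan applicants copy what worked for their friends, and students change their habits when their classmates receive an intervention. If an institution uses one model for everyone, these spillovers are simply part of the population's response to that model. Once it randomizes across models, it matters whose model each person is reacting to.

Randomization has recently become central to performative prediction [PZMH20]. A single model that is optimal on the data it induces need not exist, and can be PPAD-hard to find [ACP+26]. Farina and Perdomo [FP26a] overcame both obstacles by mixing over the iterates of a no-regret algorithm. For convex Lipschitz losses, they reach error $\varepsilon$ with $O(\varepsilon^{-2})$ deployments, in any dimension and for any distribution map.

In motivating their definition, they stipulate that individuals react to their own prediction and not to the mixture. At the opposite extreme, where people react only to the mixture, stability becomes a Nash equilibrium condition and one expects hardness to return. We show that the transition is sharp, and that it occurs exactly halfway.

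### 1.1 Contributions

Let $\mathcal D(\theta)$ be the data distribution induced by a model $\theta\in\Theta$. Write
$$L_\theta(x)=\mathbb E_{z\sim\mathcal D(\theta)}\,\ell(z;x)$$
for the risk of a model $x$ on that distribution. A *mixture* $\mu$ is a finitely supported distribution over models, and $\mathcal D(\mu)=\mathbb E_{\theta\sim\mu}\mathcal D(\theta)$. A person who is assigned $\theta\sim\mu$ generates data from $\alpha\mathcal D(\theta)+(1-\alpha)\mathcal D(\mu)$.

**Definition 1.** For $\alpha\in[0,1]$ and independent $\theta,\theta'\sim\mu$, the stability gap of $\mu$ is
$$\mathrm{Gap}_\alpha(\mu)=\alpha\,\mathbb E L_\theta(\theta)+(1-\alpha)\,\mathbb E L_{\theta'}(\theta)-\inf_{x\in\Theta}\mathbb E L_\theta(x).$$

This is the loss of the mixture minus the loss of the best model on the same data. The case $\alpha=1$ is the notion of [FP26a].

**Theorem (Informal).** *For convex Lipschitz losses and arbitrary distribution maps, every positive accuracy can be reached with a dimension-independent number of deployments if and only if $\alpha\ge1/2$.*

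A single mixture works for all $\alpha\in[1/2,1]$, so the learner does not need to know $\alpha$. Table 1 gives the bounds.

| | $\alpha=1$ [FP26a] | $1/2\le\alpha<1$ (this work) | $\alpha<1/2$ (this work) |
|---|---|---|---|
| Convex Lipschitz losses | $O(\varepsilon^{-2})$ | depends only on $\varepsilon$ | $2^{\Omega(d)}$ |
| Generalized linear losses | $O(\varepsilon^{-2})$ | $\exp(\widetilde O(\varepsilon^{-6}))$ | $2^{\Omega(d)}$ |
| Mean estimation | $\widetilde O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ | $2^{\Omega(d)}$ |

*Table 1: Deployments to reach gap $\varepsilon$ in dimension $d$. The last column lists lower bounds at constant $\varepsilon$.*

For mean estimation, we also determine how stability degrades below the threshold. The best gap attainable with dimension-independent effort is $\Theta((1-2\alpha)^2)$.

### 1.2 Related Work

**Performative prediction.** The closest results are [FP26a] and its sequel [FP26b]. The latter derives existence from the minimax theorem and finds stable mixtures in $\widetilde O(d\log(1/\varepsilon))$ deployments using expected variational inequalities [ZAT+25]. Both concern $\alpha=1$, where the gap is convex in $\mu$. For $\alpha<1$ the gap contains an indefinite quadratic term, and those arguments do not apply. To our knowledge, stable mixtures have not previously been studied in this regime.

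**Fixed points.** Our lower bound starts from known hard fixed-point problems [HPV89, Rub16, LS85]. We damp the hard map toward the identity, a device that also underlies the hardness of single stable models just past the contraction regime [ACP+26]. Our contribution there is to show that randomizing does not help when $\alpha<1/2$.

**Zero-sum games.** Our upper bound obtains a factor of two from an antisymmetric game. This idea appears in the proof that the fractional domination number of an oriented graph is at most twice its independence number [HLNT18]. For the explicit bound, we solve a large game by growing a pool of strategies and bounding the length of threshold patterns, following [HLM21, AAD+23].

## 2 Preliminaries and Technical Background

Throughout, $\Theta$ is a nonempty closed convex subset of the unit ball of a real Hilbert space. Each loss $\ell(z;\cdot):\Theta\to[0,1]$ is convex and $1$-Lipschitz. The map $\mathcal D(\cdot)$ is arbitrary. A *deployment* uses one model $\theta$ for everyone and reveals $\mathcal D(\theta)$, except where we specify that it yields only samples.

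Two families of losses receive special attention.

- A *generalized linear loss* has data $z=(w,y)$ with $\|w\|\le1$ and $y\in\mathcal Y\subseteq[-1,1]$. It takes the form $\ell(z;\theta)=\varphi(\langle\theta,w\rangle,y)$, where $\varphi:[-1,1]\times\mathcal Y\to[0,1]$ is convex in its first argument and $1$-Lipschitz in each. It is *nondegenerate* if $0$ fails to minimize $\varphi(\cdot,y)$ for some $y$. Otherwise the zero model is optimal on all data. After rescaling, the squared, logistic and hinge losses are nondegenerate examples.
- In *mean estimation*, $\theta$ and $z$ range over the unit ball and $\ell(z;\theta)=\|\theta-z\|^2$. We omit the factor $1/4$ that would normalize this loss.

We use the reduction of [FP26a] in the following form.

**Lemma 1** ([FP26a], via [Zin03]). *Let $U\subseteq\Theta$ be nonempty, closed and convex. Suppose that for each $x\in U$ we have a convex $\Lambda$-Lipschitz function $f_x:U\to\mathbb R$ with $f_x(x)\ge a$. Then for every $T$ there are $x_1,\dots,x_T\in U$ such that $\frac1T\sum_t f_{x_t}\ge a-2\Lambda/\sqrt T$ on $U$.*

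Indeed, run projected online gradient descent on $U$ with the losses $f_{x_t}$. Its total loss is at least $aT$, and its regret is at most $2\Lambda\sqrt T$.

For the lower bound we need two known results.

**Theorem 1.** *There are absolute constants $\Lambda\ge1$ and $\gamma>0$ with the following properties.*

1. *[Rub16, Section 3; see also BR17] Let $Q=[0,n^{-1/2}]^n$, with the Euclidean norm. Suppose a randomized algorithm, given oracle access to any $\Lambda$-Lipschitz $f:Q\to Q$, finds $q$ with $\|f(q)-q\|\le\gamma$ with probability at least $2/3$. Then it makes $2^{\Omega(n)}$ queries in the worst case.*
2. *[LS85] Let $Q$ be the unit ball of $\ell_2$. There is a $\Lambda$-Lipschitz $f:Q\to Q$ with $\|f(q)-q\|>\gamma$ for all $q\in Q$.*

We first observe that low regret does not protect against any amount of spillover.

**Example 1.** Let $\Theta$ be the unit disk, let $\varphi(u,y)=(u-y)^2/4$, and let $R$ be rotation by a right angle. Let $\mathcal D(\theta)$ be the point mass at $(R\theta,1)$.

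Start projected gradient descent on the unit circle, with steps $\eta_t\propto t^{-1/2}$. Step $t$ rotates the model by $\arctan(\eta_t/2)$. These angles decrease to zero and have order $t^{-1/2}$, so the iterates equidistribute on the circle by Fejér's theorem. Let $\mu_T$ be uniform over the first $T$ iterates.

We have $L_\theta(\theta)=L_\theta(0)=1/4$, and $\mathbb E\langle\theta,R\theta'\rangle=0$ by antisymmetry. Hence
$$\mathrm{Gap}_\alpha(\mu_T)\ \ge\ \frac{1-\alpha}{4}\,\mathbb E\langle\theta,R\theta'\rangle^2\ \longrightarrow\ \frac{1-\alpha}{8}.$$

## 3 Performative Stability under Spillovers

### 3.1 Main Result

**Theorem 2.** *For every distribution map and every $\varepsilon\in(0,1/2]$, there is a mixture $\mu$ with $\mathrm{Gap}_\alpha(\mu)\le8\varepsilon$ for all $\alpha\in[1/2,1]$. The Hilbert space may be infinite-dimensional.*

Define
$$B(\theta,x)=L_\theta(x)-L_\theta(\theta)+2\varepsilon,\qquad K(\theta,x)=B(\theta,x)-B(x,\theta).$$
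Each $B(\theta,\cdot)$ is convex and $1$-Lipschitz, and $|B|,|K|\le2$. We extend $B$ and $K$ bilinearly to finitely supported nonnegative measures. For such a measure $\sigma$, we write $|\sigma|$ for its mass and $\sigma(F)$ for the integral of $F$.

Since $B(\theta,\theta)=2\varepsilon$, Lemma 1 gives, for every nonempty closed convex $U\subseteq\Theta$, a mixture $\rho_U$ on $U$ with
$$B(\rho_U,\cdot)\ge\varepsilon\quad\text{on }U.\tag{1}$$
Finding $\rho_U$ takes $O(\varepsilon^{-2})$ deployments.

Think of $B(\theta,x)$ as the amount that the data of $\theta$ charges the model $x$. We want a measure that charges every model at least $1$, and charges its own members at most about $2$ on average. We build it in thin layers, placing each layer on models that have so far been charged at most $1$. This controls what earlier layers charge later ones. To control the reverse charges, we choose each layer to be nearly unbeaten in the antisymmetric game $K$ by anything that could follow it.

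In the next definition, $F$ records the charges made so far.

**Definition 2.** A *subproblem* is a pair $(W,F)$, where $W\subseteq\Theta$ is nonempty, closed and convex, and $F:W\to\mathbb R$ is convex and Lipschitz. A finitely supported nonnegative measure $\sigma$ on $\{x\in W:F(x)\le1\}$ *solves* it if
$$F+B(\sigma,\cdot)\ge1\quad\text{on }W,\tag{2}$$
$$\mathcal E_F(\sigma):=2\sigma(F)+B(\sigma,\sigma)\le(2+6\varepsilon)|\sigma|+2\varepsilon|\sigma|^2.\tag{3}$$

The following lemma adds one layer.

**Lemma 2.** *Let $(W,F)$ be a subproblem with $\inf F<1$, and let $U=\{x\in W:F(x)\le1\}$. Let $G$ be convex and Lipschitz on $U$, and let $\sigma'$ solve $(U,F+\varepsilon^2G)$. Suppose a mixture $\pi$ on $U$ satisfies*
$$F+\varepsilon^2B(\pi,\cdot)+B(\sigma',\cdot)\ge1\quad\text{on }U,\tag{4}$$
$$B(\pi,\sigma')+B(\sigma',\pi)\le2\sigma'(G)+4\varepsilon|\sigma'|+5\varepsilon.\tag{5}$$
*Then $t(\varepsilon^2\pi+\sigma')$ solves $(W,F)$ for some $t\in(0,1]$.*

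**Proof.** Put $\eta=\varepsilon^2$, $s=|\sigma'|$ and $\sigma=\eta\pi+\sigma'$. Using $\pi(F)\le1$, $\eta B(\pi,\pi)\le\varepsilon$ and (5),
$$
\begin{aligned}
\mathcal E_F(\sigma)&=2\eta\pi(F)+\eta^2B(\pi,\pi)+\mathcal E_F(\sigma')+\eta\big[B(\pi,\sigma')+B(\sigma',\pi)\big]\\
&\le\mathcal E_{F+\eta G}(\sigma')+(2+6\varepsilon)\eta+4\varepsilon\eta s\\
&\le(2+6\varepsilon)(s+\eta)+2\varepsilon(s+\eta)^2.
\end{aligned}
$$
So $\sigma$ satisfies (3). The same holds for $t\sigma$ whenever $t\in[0,1]$, because $\sigma(F)\le|\sigma|$ and
$$\mathcal E_F(t\sigma)=2t(1-t)\sigma(F)+t^2\mathcal E_F(\sigma).$$

It remains to obtain (2). Write $H_t=F+tB(\sigma,\cdot)$, and let $t$ be the least number in $[0,1]$ for which $H_t\ge1$ on $U$. It exists by (4), and it is positive because $\inf F<1$.

Fix $t'\in[0,t)$ and $x\in W\setminus U$. By minimality, some $x_0\in U$ has $H_{t'}(x_0)<1$. The segment from $x_0$ to $x$ contains a point $x_1$ with $F(x_1)=1$. At this point (4) gives $B(\sigma,x_1)\ge0$, so $H_{t'}(x_1)\ge1$. Convexity of $H_{t'}$ now forces $H_{t'}(x)\ge1$. Letting $t'\uparrow t$ shows that $H_t\ge1$ on all of $W$. ∎

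**Proof of Theorem 2.** We show that every subproblem has a solution, by induction on its *rank*
$$\big\lceil2\varepsilon^{-4}(1-\inf F)_+\big\rceil.$$
At rank zero, the zero measure is a solution. Otherwise, let $U=\{x\in W:F(x)\le1\}$.

*Step 1: candidates for the first layer.* Let $\mathcal C$ be the set of mixtures $\rho$ on $U$ with $B(\rho,\cdot)\ge0$ on $U$. It is convex and contains $\rho_U$.

A finite antisymmetric game has value zero. So for every nonempty finite $P\subseteq\mathcal C$ there is $\rho_P\in\operatorname{conv}P$ with $K(\rho_P,\tau)\ge0$ for all $\tau\in P$. Set
$$\pi_P=(1-\varepsilon)\rho_P+\varepsilon\rho_U.$$
By (1), $B(\pi_P,\cdot)\ge\varepsilon^2$ on $U$.

*Step 2: the remaining layers.* The right choice of $P$ depends on the layers that follow. We therefore construct those first, against the function
$$G(x)=\inf_{P_0}\ \sup_{P\supseteq P_0}B(\pi_P,x)-\varepsilon^2/2,\qquad x\in U,$$
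where $P_0$ and $P$ range over nonempty finite subsets of $\mathcal C$.

The suprema are convex and $1$-Lipschitz in $x$. They decrease along the directed family of sets $P_0$, so their limit has both properties too. Moreover, $\varepsilon^2/2\le G\le2$. Thus $(U,F+\varepsilon^2G)$ is a subproblem of smaller rank. Let $\sigma'$ be a solution, and let $s=|\sigma'|$.

*Step 3: choosing the first layer.* On $U$ we have $B(\sigma',\cdot)\ge1-F-\varepsilon^2G\ge-2\varepsilon^2$. Together with (1), this gives
$$\tau:=\frac{\sigma'+2\varepsilon\rho_U}{s+2\varepsilon}\in\mathcal C.\tag{6}$$
If $\tau\in P$, then $K(\rho_P,\sigma')\ge-2\varepsilon K(\rho_P,\rho_U)\ge-4\varepsilon$. Since $\sigma'$ has finite support, we can therefore choose $P_0\ni\tau$ so that every $P\supseteq P_0$ satisfies
$$K(\pi_P,\sigma')\ge-4\varepsilon-2\varepsilon s,\qquad B(\pi_P,\sigma')\le\sigma'(G)+\varepsilon s.$$
We have $B(\pi,\sigma')+B(\sigma',\pi)=2B(\pi,\sigma')-K(\pi,\sigma')$. Hence all these $\pi_P$ satisfy (5), and so do their averages.

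For each $x\in U$, the definition of $G$ supplies $P(x)\supseteq P_0$ with $B(\pi_{P(x)},x)\ge G(x)+\varepsilon^2/4$. The functions
$$f_x=F+\varepsilon^2B(\pi_{P(x)},\cdot)+B(\sigma',\cdot)$$
are convex, share a Lipschitz constant, and satisfy $f_x(x)\ge1+\varepsilon^4/4$. By Lemma 1, some finite average $\pi$ of the $\pi_{P(x)}$ satisfies (4). Lemma 2 completes the induction.

*Step 4: the gap.* Let $\sigma$ solve $(\Theta,0)$. Set $\mu=\sigma/|\sigma|$ and $M=\inf_xB(\mu,x)$. By (2), $0<1/|\sigma|\le M\le2$. By (3),
$$B(\mu,\mu)\le(2+6\varepsilon)M+2\varepsilon\le2M+14\varepsilon.$$
Substituting the definition of $B$ into Definition 1, we obtain for $\alpha\ge1/2$
$$
\begin{aligned}
\mathrm{Gap}_\alpha(\mu)&=(1-\alpha)B(\mu,\mu)-M+2\alpha\varepsilon\\
&\le(1-2\alpha)M+(14-12\alpha)\varepsilon\ \le\ 8\varepsilon.\qquad∎
\end{aligned}
$$

**Comparison to prior work.** Up to $O(\varepsilon)$, the results of [FP26a, FP26b] produce a mixture with $\inf_xB(\mu,x)\ge0$. Theorem 2 strengthens this to
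$$\inf_xB(\mu,x)\ \ge\ \max\big\{0,\tfrac12B(\mu,\mu)\big\},$$
still with no assumption on $\mathcal D(\cdot)$. Section 4 shows that the constant $1/2$ cannot be increased.

### 3.2 Implications

#### 3.2.1 Dimension-Free Guarantees for Retraining and Averaging

Because Theorem 2 holds in infinite dimensions, it yields a dimension-free bound for a simple search procedure.

Let $S_0$ contain one arbitrary model. Given $S_k$, consider every nonempty list $A$ of at most $k+1$ of its members, with repetitions allowed, and let $\mu_A$ be uniform on $A$. Form $S_{k+1}$ by adding two models to $S_k$ for each list:

- $\mathrm{avg}(A)$, the mean of the list;
- $\mathrm{fit}(A)$, any risk minimizer on $\mathcal D(\mu_A)$, which exists by weak compactness.

The size of $S_k$ is bounded by a function of $k$ alone.

**Theorem 3.** *For every $\varepsilon>0$ there is an integer $k$, independent of the dimension, domain, loss and distribution map, such that some list $A$ of at most $k+1$ members of $S_k$ satisfies $\mathrm{Gap}_\alpha(\mu_A)\le\varepsilon$ for all $\alpha\in[1/2,1]$.*

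After deploying $S_k$, the learner can evaluate all these gaps. It can therefore stop without knowing $k$ in advance.

**Proof.** Suppose that for every $n$ some run of the procedure, on some instance, fails at $k=n$. Name each model by the formal expression in $\mathrm{avg}$ and $\mathrm{fit}$ that generates it. The set $\mathcal N$ of names is countable and common to all runs. Let $\theta^n_a$ be the model named $a$ in run $n$, and let $L^n_a$ be its risk function.

Pass to a diagonal subsequence along which $\langle\theta^n_a,\theta^n_b\rangle$ and $L^n_a(\theta^n_b)$ converge for all $a,b\in\mathcal N$. The limiting inner products form a positive semidefinite kernel, so they are realized by vectors $u_a$ in the unit ball of a Hilbert space.

Distances and linear relations pass to the limit. In particular, $u_{\mathrm{avg}(a,b)}=(u_a+u_b)/2$, so the closure $\Theta_\infty$ of $\{u_a\}$ is convex. The rule
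$$l_a(u_b)=\lim_nL^n_a(\theta^n_b)$$
is well defined, $1$-Lipschitz and midpoint convex. It extends to a convex $1$-Lipschitz function $l_a:\Theta_\infty\to[0,1]$.

Consider the instance with domain $\Theta_\infty$, data space $\mathcal N$ and loss $\ell(a;u)=l_a(u)$. Let $\mathcal D(u)$ be the point mass on a name $a(u)$ with $\|u_{a(u)}-u\|\le\varepsilon/4$. Theorem 2 gives a mixture with gap at most $\varepsilon/4$.

Move each atom $u$ to $u_{a(u)}$ while keeping its data. This adds at most $\varepsilon/4$ to the gap. Then approximate the weights by rationals. We obtain a list $A$ of names such that, for $\alpha\in\{1/2,1\}$ and independent $a,b$ uniform on $A$,
$$\alpha\,\mathbb E\,l_a(u_a)+(1-\alpha)\,\mathbb E\,l_a(u_b)-\mathbb E\,l_a(u_{\mathrm{fit}(A)})<\varepsilon.$$
Here we replaced the infimum over comparators by one particular comparator, which can only decrease the expression.

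The left side is the limit of $\mathrm{Gap}_\alpha(\mu_A)$ along our subsequence of runs. For large $n$, the list $A$ is available at stage $n$. Since the gap is affine in $\alpha$, this contradicts the failure of run $n$. ∎

#### 3.2.2 Explicit Guarantees for Generalized Linear Losses

The preceding proof gives no estimate of $k$. For generalized linear losses, we can run the induction of Theorem 2 as an algorithm.

The sequential Rademacher complexity of a function class $\mathcal G$ is
$$\mathfrak R_k(\mathcal G)=\sup\ \mathbb E\sup_{g\in\mathcal G}\frac1k\sum_{l=1}^ks_l\,g(v_l).$$
The $s_l$ are independent uniform signs, and the outer supremum is over inputs $v_l$ that are functions of $s_1,\dots,s_{l-1}$. We recall its contraction property.

**Lemma 3** ([RST15]). *Let $\mathcal G_1,\dots,\mathcal G_p$ be classes of $[-1,1]$-valued functions with $\mathfrak R_k(\mathcal G_j)\ge1/k$. Let $\phi(\cdot,v)$ be $\Lambda$-Lipschitz in the maximum norm for every input $v$. Then the functions $v\mapsto\phi((g_1(v),\dots,g_p(v)),v)$, with $g_j\in\mathcal G_j$, form a class of complexity at most*
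$$8\Lambda\big(1+4\sqrt2\log^{3/2}(ek^2)\big)\sum_j\mathfrak R_k(\mathcal G_j).$$

**Lemma 4.** *For a generalized linear loss, let $p_1,\dots,p_n$ be mixtures with $K(p_j,p_i)\ge\varepsilon/2$ whenever $i<j$. Then $\log n=\widetilde O(\varepsilon^{-2})$.*

**Proof.** Assume $n\ge3$, and take the largest $k$ with $2^{k+1}-1\le n$. Arrange the first $2^{k+1}-1$ indices in a complete binary search tree. Descend using uniform signs $s_1,\dots,s_k$, visiting $I_1,\dots,I_k$ and ending at a leaf $J$. Then $s_lK(p_J,p_{I_l})\ge\varepsilon/2$ for every $l$.

Independently draw $\theta_i\sim p_i$ and $z_i\sim\mathcal D(p_i)$ for each $i$. Let $r_i=\mathbb E_{\theta\sim p_i}L_\theta(\theta)$, so that
$$K(p_j,p_i)=\mathbb E\big[\ell(z_j;\theta_i)-\ell(z_i;\theta_j)\big]-r_j+r_i.$$
We have $\mathbb E\sum_ls_lr_{I_l}=0$ and $\mathbb E|r_J\sum_ls_l|\le\sqrt k$. Therefore
$$\frac{k\varepsilon}2\le\mathbb E\sup_z\sum_ls_l\,\ell(z;\theta_{I_l})+\mathbb E\sup_\theta\sum_l(-s_l)\,\ell(z_{I_l};\theta)+\sqrt k.$$

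Both suprema range over compositions of $\varphi$ with linear functions of norm at most one on the unit ball. The first also ranges over labels, which we treat as constant functions with values in $[-1,1]$. Each of these two base classes has complexity between $1/k$ and $1/\sqrt k$.

Extend $\varphi$ to a Lipschitz function on $\mathbb R^2$, and apply Lemma 3 conditionally on the draws. This gives $k\varepsilon=O(\sqrt k\log^{3/2}(ek))$, and hence $k=\widetilde O(\varepsilon^{-2})$. ∎

**Theorem 4.** *For any generalized linear loss and any distribution map, $N=\exp(\widetilde O(\varepsilon^{-6}))$ deployments suffice to find a mixture with $\mathrm{Gap}_\alpha\le10\varepsilon$ for all $\alpha\in[1/2,1]$. With only $O(\varepsilon^{-2}\log(N/\delta))$ samples per deployment, the same holds with probability at least $1-\delta$.*

**Proof.** We solve subproblems recursively, returning zero at rank zero. At positive rank, define $U$ and $\mathcal C$ as in the proof of Theorem 2, and compute $\rho_U$.

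A *trial* at $\rho\in\mathcal C$ sets $\pi=(1-\varepsilon)\rho+\varepsilon\rho_U$ and $G=B(\pi,\cdot)$. It recursively finds a solution $\sigma'$ of the lower-rank subproblem $(U,F+\varepsilon^2G)$, and forms $\tau\in\mathcal C$ as in (6). The trial *succeeds* if $K(\rho,\tau)\ge-\varepsilon$.

In a successful trial, with $s=|\sigma'|$, we have $K(\rho,\sigma')\ge-\varepsilon(s+2\varepsilon)-4\varepsilon$. Hence $K(\pi,\sigma')\ge-3\varepsilon s-5\varepsilon$, which gives (5). Condition (4) holds by the choice of $G$. Lemma 2 then supplies a solution, which we return.

To find a successful trial, maintain a pool $p_1,\dots,p_n\in\mathcal C$, starting from $p_1=\rho_U$. Run exponential weights over the pool for $O(\varepsilon^{-2}\log(n+1))$ rounds, enough for average regret at most $\varepsilon/2$. In each round, make a trial at the current weighted average of the pool, and give $p_i$ the reward $K(p_i,\tau)$.

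If every trial fails, the average reward of the algorithm is below $-\varepsilon$. The average $\bar\tau\in\mathcal C$ of the returned mixtures then satisfies $K(p_i,\bar\tau)\le-\varepsilon/2$ for all $i$. Append $p_{n+1}=\bar\tau$ and restart exponential weights.

By Lemma 4, a trial succeeds after at most $\exp(\widetilde O(\varepsilon^{-2}))$ attempts. Starting from $(\Theta,0)$, the recursion has depth at most $\lceil2\varepsilon^{-4}\rceil$, and each call spends $O(\varepsilon^{-2})$ deployments on $\rho_U$. This gives the bound on $N$. By Step 4 of Theorem 2, the gap is at most $8\varepsilon$.

With sample access, replace $\mathcal D(\theta)$ by an empirical distribution drawn the first time $\theta$ is deployed. By the usual Rademacher bound for Lipschitz functions of linear predictions, and a union bound, all empirical risk functions are uniformly $\varepsilon$-accurate with probability at least $1-\delta$. The gap then changes by at most $2\varepsilon$. ∎

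#### 3.2.3 Polynomial Guarantees for Mean Estimation

For mean estimation, constant-step gradient descent reaches the threshold. With weight decay, it also gives a guarantee below the threshold.

Let $m=m(\theta)$ be the mean of $\mathcal D(\theta)$, and let bars denote averages over $\theta\sim\mu$. Write $\operatorname{Cov}(u,v)=\mathbb E\langle u-\bar u,v-\bar v\rangle$ and $\operatorname{Var}u=\operatorname{Cov}(u,u)$. The best comparator is $\bar m$, so
$$
\begin{aligned}
\mathrm{Gap}_\alpha(\mu)&=\alpha\,\mathbb E\|\theta-m\|^2+(1-\alpha)\,\mathbb E\|\theta-\bar m\|^2-\alpha\operatorname{Var}m\\
&=\|\bar\theta-\bar m\|^2+\operatorname{Var}\theta-2\alpha\operatorname{Cov}(\theta,m).
\end{aligned}\tag{7}
$$

**Theorem 5.** *Let $b=\min\{1,2\alpha\}$ and $\eta=T^{-1/2}$. Starting from $\theta_1=0$, set*
$$\theta_{t+1}=\theta_t+\eta(bz_t-\theta_t),\qquad z_t\sim\mathcal D(\theta_t).$$
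*For every distribution map, the uniform mixture $\mu$ over $\theta_1,\dots,\theta_T$ satisfies*
$$\mathbb E\,\mathrm{Gap}_\alpha(\mu)\le(1-2\alpha)_+^2+12/\sqrt T.$$

**Proof.** The iterates stay in the unit ball. Let $g_t=bz_t-\theta_t$, so that $\|g_t\|\le2$. Telescoping $\theta_t$ and $\|\theta_t\|^2$ gives
$$\Big\|\frac1T\sum_tg_t\Big\|\le\eta,\qquad\frac1T\sum_t\langle g_t,\theta_t\rangle\ge-2\eta.$$
Let $v(\theta)=bm(\theta)-\theta$. The vectors $g_t-v(\theta_t)$ are martingale differences with second moment at most one. Taking expectations over the samples, we get $\mathbb E\|\bar v\|^2\le4\eta^2$ and
$$\mathbb E\operatorname{Cov}(\theta,v)\ge-2\eta-\mathbb E\|\bar v\|\ge-4\eta.$$

If $\alpha\le1/2$, then (7) equals $\|\bar v+(1-b)\bar m\|^2-\operatorname{Cov}(\theta,v)$. If $\alpha\ge1/2$, it equals $\|\bar v\|^2+(1-2\alpha)\operatorname{Var}\theta-2\alpha\operatorname{Cov}(\theta,v)$. In both cases its expectation is at most $(1-b)^2+8\eta+4\eta^2$. ∎

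## 4 A Matching Lower Bound

Equation (7) shows what changes at one half. If $m$ is close to the identity, then $\operatorname{Var}\theta$ enters the gap with coefficient roughly $1-2\alpha$. Randomizing lowers the gap above the threshold and raises it below. We now turn this into a lower bound for each individual loss.

**Theorem 6.** *Let $\Theta$ be the unit ball and let $\alpha<1/2$. Let $\ell$ be the mean estimation loss or any nondegenerate generalized linear loss. There is $\varepsilon_0>0$, independent of the dimension, such that the following hold.*

1. *In $\mathbb R^d$, any randomized learner that achieves $\mathrm{Gap}_\alpha\le\varepsilon_0$ with probability at least $2/3$ needs $2^{\Omega(d)}$ deployments in the worst case. This holds even for Lipschitz distribution maps that admit an exactly stable model.*
2. *In $\ell_2$, there is a Lipschitz distribution map for which every mixture has $\mathrm{Gap}_\alpha>\varepsilon_0$.*

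*For mean estimation, one can take $\varepsilon_0=c(1-2\alpha)^2$ with $c>0$ an absolute constant.*

**Proof.** Put $\kappa=1-2\alpha\in(0,1]$. Write the parameter space as $H_0\oplus\mathbb R$, and let $\theta^0$ be the component of $\theta$ in $H_0$. Let $Q\subseteq H_0$ and $f:Q\to Q$ be as in the corresponding part of Theorem 1.

*Step 1: the response.* Let $\delta=\kappa/(8\Lambda)$. For a scale $r\in(0,1]$, define
$$q(\theta)=\mathrm{Proj}_Q(\theta^0/r),\qquad h(\theta)=r\big[(1-\delta)q(\theta)+\delta f(q(\theta))\big].$$
The map $h$ takes values in $rQ$ and is $(1+\kappa/8)$-Lipschitz.

For mean estimation, take $r=1$ and $m=(h,0)$. For a generalized linear loss, take $r^2\le\kappa/4$ and $m=(h,\sqrt{1-\|h\|^2})$, a unit vector. Lifting to the sphere multiplies the Lipschitz constant by at most $(1-r^2)^{-1/2}$. In both cases,
$$\operatorname{Lip}(m)^2\le\frac{(1+\kappa/8)^2}{1-\kappa/4}\le1+\kappa.$$
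Projection onto $rQ$ is nonexpansive and fixes $h(\theta)$, so
$$\|m(\theta)-\theta\|\ge\|h(\theta)-rq(\theta)\|=r\delta\,\|f(q(\theta))-q(\theta)\|.\tag{8}$$

*Step 2: randomization does not help.* For a mixture $\mu$, set
$$\Delta=\mathbb E\|\theta-m\|^2,\qquad V=\mathbb E\|\theta-\bar m\|^2,\qquad\Gamma=\alpha\Delta+(1-\alpha)V-(\alpha+\kappa/8)\operatorname{Var}m.$$
The Lipschitz bound gives $\operatorname{Var}m\le(1+\kappa)\operatorname{Var}\theta\le(1+\kappa)V$. Consequently $\Delta\le2V+2\operatorname{Var}m\le6V$.

Now $1-\alpha=\alpha+\kappa$, whereas $(\alpha+\kappa/8)(1+\kappa)\le\alpha+3\kappa/4$. It follows that
$$\Gamma\ge\alpha\Delta+\kappa V/4\ge(\alpha+\kappa/24)\Delta\ge\Delta/24.\tag{9}$$

*Step 3: the distribution map.* For mean estimation, let $\mathcal D(\theta)$ be the point mass at $m(\theta)$. Then $\mathrm{Gap}_\alpha\ge\Gamma$ by (7).

For a generalized linear loss, choose $y$ such that $0$ does not minimize $\varphi(\cdot,y)$. Let $2a$ be the minimizer closest to zero, and define
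$$\psi(u)=\varphi(a(1-u),y)-\varphi(a,y),\qquad u\in[-1,2].$$
This function is convex, with $\psi(-1)<\psi(0)=0$. Its right derivative $c_0$ at zero is therefore positive. We have $\psi(u)\ge c_0u$, and $\psi(u)/u\to c_0$ as $u\downarrow0$.

Let $\mathcal D(\theta)$ be the point mass at $(a\,m(\theta),y)$. Subtract the constant $\varphi(a,y)$ from all losses, which leaves the gap unchanged. For every $x$ in the unit ball,
$$L_\theta(x)=\psi\big(1-\langle m(\theta),x\rangle\big)\ge\frac{c_0}2\|m(\theta)-x\|^2.\tag{10}$$

Any two values of $m$ have inner product at least $1-2r^2$. Hence $\|\bar m\|\ge1-2r^2$, and the comparator $x^\star=\bar m/\|\bar m\|$ satisfies $0\le1-\langle m,x^\star\rangle\le2r^2$. Moreover,
$$\mathbb E\big[1-\langle m,x^\star\rangle\big]=1-\|\bar m\|=\frac{\operatorname{Var}m}{1+\|\bar m\|}\le\frac{\operatorname{Var}m}{2(1-r^2)}.$$
We can thus fix $r$, depending only on $\varphi$ and $\kappa$, so that
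$$\mathbb EL_\theta(x^\star)\le\frac{c_0}2(1+\kappa/8)\operatorname{Var}m.$$
By (10), the loss of the mixture is at least $\frac{c_0}2[\alpha\Delta+(1-\alpha)(V+\operatorname{Var}m)]$. Subtracting gives $\mathrm{Gap}_\alpha\ge\frac{c_0}2\Gamma$.

*Step 4: the reduction.* Combining Step 3 with (8) and (9), every mixture satisfies
$$\mathrm{Gap}_\alpha(\mu)\ge C\;\mathbb E_{\theta\sim\mu}\|f(q(\theta))-q(\theta)\|^2.$$
Here $C=\delta^2/24$ for mean estimation and $C=c_0r^2\delta^2/48$ otherwise. Set $\varepsilon_0=C\gamma^2/2$. The second claim follows from the second part of Theorem 1.

For the first claim, one query to $f$ simulates one deployment. If $\mathrm{Gap}_\alpha(\mu)\le\varepsilon_0$, Markov's inequality shows that a draw $\theta\sim\mu$ gives a $\gamma$-approximate fixed point $q(\theta)$ with probability at least $1/2$. One more query checks whether it does. Three independent runs of the learner therefore succeed with probability at least $1-(2/3)^3>2/3$, and the first part of Theorem 1 applies with $n=d-1$.

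Finally, in finite dimensions $m$ has a fixed point by Brouwer's theorem. That model minimizes the risk on its own data, so it is exactly stable. ∎

**Comparison to prior work.** The hardness results of [ACP+26] concern single models, and [FP26a] escapes them by randomizing. Theorem 6 allows mixtures of any size. Together with Theorem 5, it shows that the best dimension-free gap for mean estimation is $\Theta((1-2\alpha)^2)$ throughout $\alpha<1/2$.

## 5 Applications to Stateful Performative Prediction

The same threshold appears when spillovers run through time. Suppose the data in round $t$ is drawn from
$$\mathcal D_t=\sum_{j\ge0}a_j\mathcal D(\theta_{t-j}),$$
where the weights $a_j\ge0$ sum to one and the models before round one are arbitrary. The geometric decay dynamics discussed in [FP26a, Section 5] correspond to $a_j=\alpha(1-\alpha)^j$.

In this setting, [FP26a] obtains a stable *sequence* by continuing to learn. We ask when the learner can stop and draw all future models independently from a fixed mixture.

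**Corollary 1.** *If $\theta_1,\theta_2,\dots$ are drawn independently from a mixture $\mu$, then almost surely*
$$\frac1T\sum_{t=1}^T\mathbb E_{z\sim\mathcal D_t}\ell(z;\theta_t)-\inf_x\frac1T\sum_{t=1}^T\mathbb E_{z\sim\mathcal D_t}\ell(z;x)\ \longrightarrow\ \mathrm{Gap}_{a_0}(\mu).$$
*Hence, with access to $\mathcal D(\cdot)$ as in Section 2, dimension-free stabilization by independent draws is possible in general if and only if $a_0\ge1/2$.*

**Proof.** Almost surely, the empirical distribution of $\theta_t$ converges to $\mu$, and for every $j\ge1$ that of $(\theta_{t-j},\theta_t)$ converges to $\mu\otimes\mu$. Since $\mu$ has finite support, the losses are bounded and the weights are summable, both averages converge, the second uniformly in $x$. The limit is $\mathrm{Gap}_{a_0}(\mu)$. Now apply Theorems 3 and 6. ∎

For example, a population that responds equally to the last two models can be stabilized in this way, while one that responds equally to the last three can require exponentially many deployments.

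The restriction to independent draws matters here. A learner who holds each model for many rounds can wait out the lag. That option is unavailable when different people receive different models at the same time.

## 6 Discussion and Future Work

Randomization makes performative stability a dimension-free problem as long as people respond at least as much to their own model as to the models of others. The location of this boundary is the same for all the losses we considered, whatever their curvature or smoothness.

We have not determined the optimal dependence on $\varepsilon$ above the threshold. Our bound is polynomial for mean estimation, exponential for generalized linear losses, and non-explicit in general. Whether $\mathrm{poly}(1/\varepsilon)$ deployments always suffice for $\alpha\ge1/2$ remains open, and Example 1 shows that low regret alone will not be enough. It is also open whether one half remains the threshold with several learners, each of whom requires a small gap.
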